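# Late Tasks under Inferred Precedence Constraints: from Three-Voter Hardness to a Conditional Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $v$ voters submits a preferred order of $n$ unit tasks. We seek a schedule that respects every precedence on which the voters are unanimous and minimizes the total number of tasks that they find late. Durand and Pascual asked whether this problem is NP-hard. We show that it is NP-hard for every fixed $v\ge 3$, and solvable in time $O(n^3)$ for $v=2$. Assuming the Almost-Exponential Time Hypothesis, we also show that it has no polynomial-time $(\log n)^{1-\varepsilon}$-approximation, for any fixed $v\ge 5$ and $\varepsilon\in(0,1)$. The exponent $1$ is best possible: we give an $O(\log n\log\log n)$-approximation for any number of voters, whose ratio is $O(\log n)$ when $v$ is fixed.

---

In collective scheduling [14], several voters share a set of tasks, and each voter states the order in which she would like them to be executed. A task is *late* for a voter if the common schedule completes it later than her own schedule does. The criterion $\Sigma U$ counts the late tasks over all voters. With unit tasks, minimizing it is an assignment problem [5].

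**Inferred precedences.** When all the voters put one task before another, it is natural to require the common schedule to do so too. This is the unanimity axiom of voting theory. Durand and Pascual [5] show that, for total tardiness and total deviation, the requirement can be met in polynomial time and at no cost. They observe that their method fails for $\Sigma U$, and leave open whether the resulting problem, $\Sigma U$-INFERRED, is NP-hard. We answer this question and determine, under a complexity hypothesis, how closely the problem can be approximated.

**Related work.** With one due date per task and an imposed precedence graph, minimizing the number of late unit tasks is NP-hard [7]. This remains true for chains [10], and for due dates that are *agreeable*, that is, nondecreasing along precedences [16]. Durand and Pascual [5] extend the hardness for chains to collective schedules, using many voters who need not respect the graph. These results do not settle the inferred case, where the due dates of each voter form a feasible schedule and the voters determine the whole graph.

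Hardness with three voters was recently obtained for total deviation with tasks of different lengths [4], and for the Kemeny rule [11, 15].

On the algorithmic side, the closest work is by Efsandiari et al. [6], who give a logarithmic approximation for the weighted number of late tasks when the graph consists of chains. Like them, we use nested sets of postponed tasks and knapsack-cover inequalities [2]. Our precedence relation, however, can be any partial order. We also use the geometric view of scheduling of Bansal and Pruhs [1], and a covering algorithm of Chakrabarty, Grant and Könemann [3]. Our inapproximability result starts from a theorem of Manurangsi [12].

**Our results and map of the paper.**

- Section 1 gives the notation and a convenient description of schedules.
- Section 2 shows how a constant number of voters can encode a covering problem on a partial order.
- Section 3 derives two lower bounds from this encoding. The problem is NP-hard for three or more voters. Under the Almost-Exponential Time Hypothesis, it cannot be approximated in polynomial time within $(\log n)^{1-\varepsilon}$ for five or more voters.
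- Section 4 shows that the number three and the exponent $1$ are best possible (the former unless P = NP). It gives an exact algorithm for two voters and an $O(\log n\log\log n)$-approximation in general. It also transfers the approximation bounds to classical scheduling with agreeable due dates.
- Section 5 concludes with some open questions.

## 1 Preliminaries

### 1.1 Definitions and notations

Let $J$ be a set of $n$ unit tasks. A schedule $S$ is a permutation of $J$, and $C_j(S)\in\{1,\dots,n\}$ is the completion time of task $j$. The task is *pending* at date $t$ if $C_j(S)>t$. Voter $i\in\{1,\dots,v\}$ has a preferred schedule $\mathcal V_i$. Logarithms are in base 2.

We write $j\prec k$ if every voter puts $j$ before $k$. A schedule is *feasible* if it respects $\prec$. Problem $\Sigma U$-INFERRED asks for a feasible schedule minimizing
$$U(S)=\big|\{(i,j): C_j(S)>C_j(\mathcal V_i)\}\big|.$$
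We denote the minimum by $\mathrm{OPT}$. It can be far larger than the value of the assignment problem.

**Example 1.** Let $n$ be even, $\mathcal V_1=(1,2,\dots,n)$ and $\mathcal V_2=(2,1,4,3,\dots,n,n-1)$. A feasible schedule keeps each pair $\{2k-1,2k\}$ in its two slots, so $\mathrm{OPT}=n/2$. The infeasible schedule $(2,3,\dots,n,1)$ has cost 2.

### 1.2 Describing a schedule by its pending tasks

A set of tasks is *closed* if it contains all the successors of its members. We write ${\uparrow}\Gamma$ for the smallest closed set containing $\Gamma$, and ${\uparrow}j$ for ${\uparrow}\{j\}$.

A *plan* is a sequence $A=(A_1\supseteq\dots\supseteq A_n)$ of closed sets. One can think of $A_t$ as the tasks allowed to be pending at date $t$. We put
$$\operatorname{cost}(A)=\big|\{(i,j): j\in A_{C_j(\mathcal V_i)}\}\big|.$$
The plan is *complete* if $|A_t|\ge n-t$ for all $t$. The date-by-date union of plans is a plan.

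**Lemma 1.** *The minimum cost of a complete plan is $\mathrm{OPT}$. From a complete plan $A$, one can compute in time $O(n^2)$ a feasible schedule $S$ with $U(S)\le\operatorname{cost}(A)$.*

*Proof.* The pending sets of a feasible schedule $S$ form a complete plan of cost $U(S)$.

Conversely, let $e_j$ be the first date $t$ with $j\notin A_t$, or $n$ if there is none. If $j\prec k$, then $e_j\le e_k$. Sort the tasks by $e_j$, breaking ties by a linear extension of $\prec$. The resulting schedule is feasible. At most $t$ tasks have $e_j\le t$, so $C_j(S)\le e_j$. If $j$ is late for voter $i$, then $C_j(\mathcal V_i)<e_j$, and $(i,j)$ is counted in $\operatorname{cost}(A)$. ∎

## 2 From layered orders to preference profiles

Both lower bounds go through the following auxiliary problem.

**Definition 1.** A *layered instance* consists of:

- a nonempty finite partial order $(Q,\lhd)$;
- a partition of $Q$ into layers $Q_1,\dots,Q_m$, such that no element lies in a later layer than one of its successors;
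- an integer demand $h_r$ for each layer, with $0\le h_r\le |Q_r|$.

It has *dimension at most $d$* if it is given together with $d$ linear orders, possibly repeated, whose intersection is $\lhd$.

Let $Z\subseteq Q$ and $Q_{\le r}=Q_1\cup\dots\cup Q_r$. An element $j\in Q_{\le r}$ is *held at $r$* if $j$ and all its successors in $Q_{\le r}$ belong to $Z$. Let $H_r(Z)$ be the set of these elements. The *deficit* at $r$ and the *value* of $Z$ are
$$\delta_r(Z)=\max\{0,\,h_r-|H_r(Z)|\},\qquad \operatorname{val}(Z)=|Z|+\sum_{r=1}^m\delta_r(Z).$$

**Lemma 2.** *Fix $v\ge2$. From a layered instance of dimension at most $v-1$, one can build in polynomial time a profile with $v$ voters and an integer $M\ge1$ such that:*

1. *in every feasible schedule, at least $M\min_Z\operatorname{val}(Z)$ distinct tasks are late for some voter;*
2. *if a set $Z$ has no deficit, then $\mathrm{OPT}<M(|Z|+1)$.*

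We first describe the profile. Let $\pi_2,\dots,\pi_v$ be the given linear orders, and let $M=v|Q|$.

- The tasks form $M+1$ copies $Q^0,\dots,Q^M$ of $Q$, together with blocks $X^p_r$ of $h_r$ tasks for $1\le p\le M$ and $1\le r\le m$. All the voters use the same order inside a block.
- Voter 1 schedules $M$ consecutive *periods*, followed by $Q^0$ in any order. Period $p$ is
$$Q^p_1,\ X^p_1,\ Q^p_2,\ X^p_2,\ \dots,\ Q^p_m,\ X^p_m,$$
with each layer ordered by $\pi_2$. Let $t^p_r$ be the date at which she completes $Q^p_r$.
- Each voter $i\ge2$ schedules $X^p_r$ between dates $t^p_r-h_r$ and $t^p_r$. These intervals do not overlap, since $h_r\le|Q_r|$. She fills the other $|Q|$ slots of period $p$ with $Q^{p-1}$, in the order $\pi_i$. She ends with $Q^M$, also in the order $\pi_i$.

```
                         t_1                     t_2
voter 1   |      Q_1      | X_1 |       Q_2       | X_2 |
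voter i   | . . . . | X_1 | . . . . . . . . | X_2 | . . |
```
*Figure 1. One period, for $m=2$. The dots stand for the previous copy of $Q$.*

The inferred relation has the following properties, for $p\ge1$.

- **(a)** On $Q^p$, it coincides with $\lhd$.
- **(b)** If $1\le p'<p$, all of $Q^{p'}$ precedes all of $Q^p$. Each block precedes all the later blocks.
- **(c)** No task of $Q^p$ precedes a task of a block of period $p$.

*Proof of Lemma 2.* **Part 1.** Consider a feasible schedule. Let $Z^p\subseteq Q$ be the set of elements whose copy in $Q^p$ is late for voter 1. Fix $p$ and $r$, and put $t=t^p_r$.

If a task of $Q^p_{\le r}$ is pending at $t$, so are its successors in $Q^p_{\le r}$, and all these tasks are late for voter 1. The corresponding element therefore belongs to $H_r(Z^p)$.

We claim that at least $\delta_r(Z^p)$ tasks of $X^p_r$ are pending at $t$. At least $h_r$ of the first $t+h_r$ tasks of $\mathcal V_1$ are pending at $t$. There are three cases.

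- One of them lies in an earlier block. By (b), all of $X^p_r$ is pending.
- One of them lies in $Q^{p'}$ with $1\le p'<p$. By (b), all of $Q^p_r$ is pending. Hence $|H_r(Z^p)|\ge|Q_r|\ge h_r$, and the deficit is zero.
- All of them lie in $Q^p_{\le r}\cup X^p_r$. At most $|H_r(Z^p)|$ lie in $Q^p_{\le r}$, and the others lie in $X^p_r$.

This proves the claim. The tasks of $X^p_r$ that are pending at $t$ are late for voter 2. Thus $Q^p$ and the blocks of period $p$ contain at least $\operatorname{val}(Z^p)$ late tasks. Summing over $p$ proves Part 1.

**Part 2.** We process each period $p$ in $m$ steps. Step $r$ executes the copies of the elements of $Q_{\le r}\setminus H_r(Z)$ that have not yet been executed, and then $X^p_r$. After step $m$ we execute the rest of $Q^p$. After the last period we execute $Q^0$. Inside each of these groups, we follow the order of voter 1.

Since $H_r(Z)\subseteq H_{r-1}(Z)\cup Q_r$, with $H_0(Z)=\emptyset$, the tasks of $Q^p_{\le r}$ left after step $r$ are exactly the copies of $H_r(Z)$. These are the only tasks that a task executed in step $r$ can overtake, relative to $\mathcal V_1$. Such an overtaking violates no precedence. For a task of $X_r^p$, this follows from (c). For a task of $Q^p$, it follows from (a), because $H_r(Z)$ contains the successors in $Q_{\le r}$ of its members. The schedule is therefore feasible.

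Block $X^p_r$ starts at date $t^p_r-|H_r(Z)|\le t^p_r-h_r$, so it is on time for all the voters. Copy $Q^p$ is executed during period $p$, so it is on time for voters $2,\dots,v$. The copy of an element of $Q_r\setminus Z$ is executed in step $r$, and every task executed before it also comes before it in $\mathcal V_1$. It is thus on time for voter 1. Finally, $Q^0$ is on time for voter 1. The cost is at most $M|Z|+(v-1)|Q|<M(|Z|+1)$. ∎

In the next section, we apply this lemma in dimensions two and four.

## 3 Lower bounds

### 3.1 NP-hardness with three voters

**Proposition 1.** *For every fixed $v\ge3$, $\Sigma U$-INFERRED with $v$ voters is NP-hard.*

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [8, problem SP16].

- The input consists of an integer $D$, written in unary, and three lists of $q$ integers in $\{1,\dots,D-1\}$, with total sum $qD$. We denote entries of the three lists by $x$, $y$ and $z$ respectively.
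- The question is whether the entries can be partitioned into $q$ triples $(x,y,z)$ with $x+y+z=D$.

Our layered instance has $m=6D$ layers and is a disjoint union of chains. A *wall* is a group of $2q+1$ consecutive elements of a chain, all in the same layer.

- For each triple of entries with $x+y+z=D$, we create a chain. Its first element lies in layer $2x$, and its second in layer $2D+2y$. It continues with one wall in each layer from $6D-z$ to $6D$.
- We add a chain made of one wall in every layer.
- Counting entries with multiplicity, we set
$$h_r=\#\{x:2x\le r\}+\#\{y:2D+2y\le r\}-2\,\#\{z:6D-z\le r\}.\tag{1}$$

The numbers $2x$, $2D+2y$ and $6D-z$ lie in three disjoint ranges, in this order. Hence $0\le h_r\le2q\le|Q_r|$. Moreover,
$$\sum_r h_r=2\sum_z(6D-z)-\sum_x2x-\sum_y(2D+2y)=8Dq.$$
The dimension is at most two: list the chains one after another, first in some order and then in the opposite order.

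**Lemma 3.** *If the partition exists, some set of $2q$ elements has no deficit. If some set $Z$ has $\operatorname{val}(Z)\le2q$, the partition exists.*

*Proof.* Given a partition, take the first two elements of the $q$ corresponding chains. Each is held from its own layer through layer $6D-z-1$. By (1), exactly $h_r$ elements are held at $r$.

Now let $\operatorname{val}(Z)\le2q$. Then $Z$ contains no entire wall. Call the number of indices $r$ at which an element is held its *lifetime*.

- A wall element has lifetime at most $1$.
- If $Z$ contains the first element of the chain of a triple but not the second, the lifetime of the first is $2D+2y-2x<4D$.
- If $Z$ contains the second but not the first, the lifetime of the second is $4D-z-2y<4D$.
- If $Z$ contains both, their lifetimes sum to $(6D-z-2x)+(4D-z-2y)=8D$.

The lifetimes sum to $\sum_r|H_r(Z)|$. Therefore
$$8Dq=\sum_rh_r\le\sum_r\big(|H_r(Z)|+\delta_r(Z)\big)\le4D\operatorname{val}(Z)\le8Dq,$$
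and equality holds throughout. The last two equalities show that there is no deficit, and that $Z$ consists of the first two elements of the chains of $q$ triples. The first then gives $|H_r(Z)|=h_r$ for every $r$.

Compare the increments of these two sequences in each of the three ranges. They show that the $q$ triples use each value as many times as it occurs in the corresponding list. This gives the partition. ∎

*Proof of Proposition 1.* Apply Lemma 2. By Lemma 3, the partition exists if and only if $\mathrm{OPT}<M(2q+1)$. ∎

### 3.2 Hardness of approximation with five voters

The *Almost-Exponential Time Hypothesis* (Almost-ETH) [12] states that there is no $\gamma>0$ for which 3SAT on $N$ variables can be decided in time $O(2^{N^{1-\gamma}})$. We do not use the stronger Exponential Time Hypothesis, which [12] reports to have been refuted.

**Proposition 2.** *Assume Almost-ETH. For every fixed $v\ge5$ and $\varepsilon\in(0,1)$, $\Sigma U$-INFERRED with $v$ voters has no polynomial-time $(\log n)^{1-\varepsilon}$-approximation.*

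We use the following result of Manurangsi [12, Theorem 1]. Assume Almost-ETH and fix $\eta\in(0,1)$. Given a graph $G$ on $N$ vertices and an integer $k\le N$, no polynomial-time algorithm distinguishes between these two cases:

- $G$ contains a clique on $k$ vertices;
- every set of $k$ vertices spans at most $2^{-(\log N)^{1-\eta}}\binom k2$ edges.

As in the classical reduction from Clique [7], we encode incidences by precedences. Each vertex is represented by chains whose length doubles from one layer to the next. A clique then meets all the demands at once, whereas in a sparse graph each layer has to be paid for separately.

Let $m\ge1$ satisfy $2^m\le k$. Put $h=k(k-1)$ and $\sigma=\lceil k/2^m\rceil$. We build an instance with $m$ layers, all of demand $h$.

- For each vertex $u$, we create two chains $T_u$ and $T'_u$. Each has $2^{r-1}\sigma$ elements in layer $r$, and so $(2^m-1)\sigma\le2k$ elements in total.
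- For each ordered pair $(u,u')$ of adjacent vertices, we create an element in layer 1, called an *arc*. It precedes all of $T_u$ and all of $T'_{u'}$.
- To ensure $|Q_r|\ge h$, we also create such chains for $h$ additional isolated vertices.

**Lemma 4.** *This instance has dimension at most four. If $G$ contains a $k$-clique, some set of at most $9h$ elements has no deficit. If every $k$ vertices of $G$ span at most $4^{-m}\binom k2$ edges, then $\operatorname{val}(Z)\ge mh/4$ for every $Z$.*

*Proof.* We use the usual four orders for the incidences of a bipartite graph. The first lists, for each vertex $u$ in turn, the arcs leaving $u$ and then $T_u$. It ends with all the chains $T'$. The second does the same, reversing the order of the vertices and the order of the arcs leaving each vertex. The last two are defined symmetrically, using entering arcs and exchanging $T$ and $T'$.

All four orders extend $\lhd$. The first two disagree on every incomparable pair among the arcs and the elements of the chains $T$. The last two do so among the arcs and the elements of the chains $T'$. The first and third disagree on every pair made of an element of a chain $T$ and an element of a chain $T'$. Their intersection is thus $\lhd$.

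Given a $k$-clique, take its $h$ arcs and the $2k$ chains of its vertices. These arcs are held at every $r$. Since $k^2\le2h$, the set has at most $h+4k^2\le9h$ elements.

For the last statement, fix $Z$, and let $z_r$ be the number of chain elements in $Z\cap Q_r$. It suffices to show that $z_r+\delta_r(Z)\ge h/4$ for every $r$. We distinguish two cases.

1. *At least $h/2$ arcs are held at $r$.* Let $s$ be the number of their endpoints. Any $k$ vertices span at most $4^{-m}h<h/2$ arcs, so $s>k$. By averaging over subsets of size $k$, the $s$ endpoints span at most $4^{-m}s^2$ arcs. Hence $s^2\ge4^mh/2\ge4^mk^2/4$. Each endpoint has a chain whose entire layer $r$ belongs to $Z$. Therefore $z_r\ge s\sigma\ge k^2/2\ge h/2$.

2. *Fewer than $h/2$ arcs are held at $r$.* If a chain has an element held at $r$ in a layer before $r$, its entire layer $r$ belongs to $Z$. This layer contains at least half of the elements of the chain in $Q_{\le r}$. In the other chains, the held elements all lie in $Z\cap Q_r$. So at most $2z_r$ chain elements are held, and $\delta_r(Z)\ge\max\{0,h/2-2z_r\}$. This gives $z_r+\delta_r(Z)\ge h/4$. ∎

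*Proof of Proposition 2.* Fix a rational $\eta\in(0,\varepsilon)$ and put $m=\lfloor\frac12(\log N)^{1-\eta}\rfloor$. We may assume that $N$ is large and $k\ge2$. If $2^m>k$, the sparse case has no edge and is easy to recognize. Otherwise, Lemmas 2 and 4 give a profile with $n=N^{O(1)}$ tasks such that:

- in the clique case, $\mathrm{OPT}<M(9h+1)\le10Mh$;
- in the sparse case, $\mathrm{OPT}\ge Mmh/4$.

An $(m/40)$-approximation distinguishes the two cases. For large $N$, we have $(\log n)^{1-\varepsilon}\le m/40$. ∎

We next show that little room is left in these two lower bounds.

## 4 Algorithms

### 4.1 Getting optimal solutions with two voters

**Proposition 3.** *With two voters, $\Sigma U$-INFERRED can be solved in time $O(n^3)$.*

Write $a_j=C_j(\mathcal V_1)$ and $b_j=C_j(\mathcal V_2)$. For $Z\subseteq J$, let $H_t(Z)$ be the set of tasks $j$ with $a_j\le t$ such that every $k\in{\uparrow}j$ with $a_k\le t$ belongs to $Z$. We start by showing that these sets can be replaced by sets defined by a threshold.

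**Lemma 5.** *For every $Z\subseteq J$, there are integers $0\le\theta_1\le\dots\le\theta_n\le n$ such that*
$$|\{j:b_j>\theta_{a_j}\}|\le|Z|\qquad\text{and}\qquad|\{j:a_j\le t,\ b_j>\theta_t\}|\ge|H_t(Z)|\quad\text{for all }t.$$

*Proof.* Call a pair $(k,j)$ *bad* if $k\notin Z$, $j\in Z$, $a_k<a_j$ and $b_k>b_j$. If there is one, choose it with $a_j$ minimum, and then with $b_k$ maximum. Let $Z'=(Z\setminus\{j\})\cup\{k\}$. We claim that $|H_t(Z')|\ge|H_t(Z)|$. This is clear for $t<a_j$, so let $t\ge a_j$.

- Let $l\in H_t(Z)\setminus\{j\}$, and suppose that $l\prec j$. Then $a_l<a_j$ and $b_l<b_k$. The pair $(k,l)$ is not bad, by the choice of $j$, so $a_l<a_k$. Thus $l\prec k$, which contradicts $l\in H_t(Z)$. Hence $l\not\prec j$, and $l\in H_t(Z')$.
- Suppose that $j\in H_t(Z)$, and let $l\succ k$ with $a_l\le t$. Then $b_l>b_k>b_j$. If $a_l>a_j$, then $l\succ j$, so $l\in Z$. If $a_l<a_j$, then $l\in Z$ by the choice of $k$. Hence $k\in H_t(Z')$, while $k\notin H_t(Z)$.

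This proves the claim. Each exchange increases $\sum_{j\in Z}b_j$, so we may assume that no pair is bad.

Let $\theta_t=\max\{b_k:k\notin Z,\ a_k\le t\}$, with $\max\emptyset=0$. If $b_j>\theta_{a_j}$, then $j\in Z$, which gives the first inequality. If $j\in H_t(Z)$, a task $k\notin Z$ with $a_k\le t$ and $b_k>b_j$ would either succeed $j$ or form a bad pair with it. Both are impossible, so $b_j>\theta_t$. This gives the second inequality. ∎

*Proof of Proposition 3.* Consider nondecreasing integer sequences $\alpha,\beta$ with $t\le\alpha_t,\beta_t\le n$. They define a plan
$$A_t=J\setminus\big(\{j:a_j\le t,\ b_j\le\beta_t\}\cup\{j:b_j\le t,\ a_j\le\alpha_t\}\big),$$
whose cost is $|\{j:b_j>\beta_{a_j}\}|+|\{j:a_j>\alpha_{b_j}\}|$.

Let $c_t=|\{j:a_j\le t<b_j\}|=|\{j:b_j\le t<a_j\}|$. Exactly $n-t-c_t$ tasks have both $a_j>t$ and $b_j>t$. The plan is therefore complete if and only if
$$|\{j:a_j\le t,\ b_j>\beta_t\}|+|\{j:b_j\le t,\ a_j>\alpha_t\}|\ge c_t\quad\text{for all }t.\tag{2}$$

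We show that some complete plan of this form has cost at most $\mathrm{OPT}$. Take an optimal schedule, and let $Z_i$ be the set of tasks that are late for voter $i$. Define $H'_t$ like $H_t$, with the voters exchanged. At least $c_t$ tasks pending at $t$ have $a_j\le t$ or $b_j\le t$, and each belongs to $H_t(Z_1)\cup H'_t(Z_2)$. Hence $|H_t(Z_1)|+|H'_t(Z_2)|\ge c_t$.

Apply Lemma 5 to $Z_1$, and set $\beta_t=\max\{t,\theta_t\}$. Define $\alpha$ symmetrically from $Z_2$. The first term of (2) either equals $c_t$ or is at least $|H_t(Z_1)|$. The second either equals $c_t$ or is at least $|H'_t(Z_2)|$. So (2) holds, and the cost is at most $|Z_1|+|Z_2|=\mathrm{OPT}$.

Both condition (2) and the cost incurred at date $t$ depend only on $(t,\alpha_t,\beta_t)$. Dynamic programming over these triples, with prefix minima in the last two coordinates, finds the best sequences in time $O(n^3)$. Lemma 1 then gives an optimal schedule. ∎

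### 4.2 Getting approximate solutions with any number of voters

Put $L=1+\lfloor\log\min\{n,v\}\rfloor$, and assume that $n\ge2$.

**Proposition 4.** *$\Sigma U$-INFERRED has a deterministic polynomial-time approximation algorithm of ratio $O(\log n\cdot\log(2L))$. This ratio is $O(\log n\log\log n)$ in general, and $O(\log n)$ for fixed $v$.*

Let $f_j(t)=|\{i:C_j(\mathcal V_i)\le t\}|$. The only property of the profile that we use is
$$j\prec k\ \Longrightarrow\ f_k(t)\le f_j(t)\quad\text{for all }t.\tag{3}$$
We obtain a first plan from a linear program, and complete it by solving a covering problem.

**A linear relaxation.** For an integer $\kappa\ge0$, consider variables $x_{j,t}\in[0,1]$ subject to
$$x_{j,t}\ge x_{j,t+1},\qquad x_{j,t}\le x_{k,t}\ \text{ if }j\prec k,\qquad x_{j,t}=0\ \text{ if }f_j(t)>\kappa,\qquad\sum_{i,j}x_{j,C_j(\mathcal V_i)}\le\kappa.\tag{4}$$
For every date $t$ and closed set $Y$ with $\rho=n-t-|Y|>0$, we add
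$$\sum_{j\notin Y:\ |{\uparrow}j\setminus Y|\le\rho}x_{j,t}\ \ge\ \rho.\tag{5}$$

If $\kappa\ge\mathrm{OPT}$, the indicators of the pending tasks of an optimal schedule satisfy all these constraints. For (5), observe that the last $\rho$ tasks outside $Y$ in this schedule are pending at $t$, and that they include all their successors outside $Y$.

Let $w=\max\{1,\lceil\kappa/n\rceil\}$. To a point $x$ satisfying (4), we associate the sets
$$A_t=\Big\{j:x_{j,t}\ge\frac1{32L}\Big\}\cup\{j:f_j(t)<w\}.$$
By (3) and (4), they form a plan, and
$$\operatorname{cost}(A)\le32L\kappa+n(w-1)\le(32L+1)\kappa.\tag{6}$$

Following [2], we run the ellipsoid method [9], testing only (4) and the inequalities (5) with $Y=A_t$ at date $t$. A failed test gives a valid cut. In polynomial time, we thus either find a point passing all the tests or conclude that the full system is infeasible. Trying $\kappa=0,1,\dots,nv$ in turn yields such a point for some $\kappa\le\mathrm{OPT}$. We fix this $\kappa$, this point $x$ and its plan $A$.

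**Boxes.** A date $t$ is *short* if $\rho_t=n-t-|A_t|$ is positive. Its *height* $h(t)$ is the power of two with $\rho_t\le h(t)<2\rho_t$. For a power of two $h$ and a *class* $\ell\in\{0,\dots,L-1\}$, let
$$E^{h,\ell}_t=\{j:\ |{\uparrow}j\setminus A_t|\le2h,\ \ f_j(t)<w2^{\ell+1}\}.$$
This set is closed. It shrinks as $t$ increases and grows as $h$ increases.

A *box* is a tuple $(s,t,h,\ell)$ with $s\le t$ and $|E^{h,\ell}_t\setminus A_s|\ge h$. Its *height* is $h$ and its *price* is $hw2^\ell$. It *covers* the short dates $u\in[s,t]$ with $h(u)\le h$. All the boxes can be listed in polynomial time.

We need three lemmas. The first turns a box into a plan.

**Lemma 6.** *Given a box $(s,t,h,\ell)$, one can compute in polynomial time a plan $B$ such that $|B_u\setminus A_u|\ge h$ for all $u\in[s,t]$, and*
$$\operatorname{cost}(A\cup B)-\operatorname{cost}(A)\le4(1+\log n)\,hw2^\ell.$$

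*Proof.* Start with a set $\Gamma$ of $h$ tasks of $E^{h,\ell}_t\setminus A_s$. Process the dates $u=s,\dots,t$ in order. While $|{\uparrow}\Gamma\setminus A_u|>2h$, split $\Gamma$ into two equal halves, and keep a half for which this quantity exceeds $h$. Such a half exists because the closure of a union is the union of the closures. A singleton never needs to be split, since $A_u\supseteq A_t$. When the loop stops, set $B_u={\uparrow}\Gamma$.

Put $B_u=B_s$ for $u<s$ and $B_u=\emptyset$ for $u>t$. This defines a plan. The quantity $|{\uparrow}\Gamma\setminus A_u|$ is at least $h$ initially and after each split, and it does not decrease when $u$ increases. Hence $h\le|B_u\setminus A_u|\le2h$ on $[s,t]$.

The set $\Gamma$ takes at most $1+\log h\le1+\log n$ values. For each value, the corresponding sets $B_u\setminus A_u$ are nested. So at most $2h(1+\log n)$ tasks belong to some $B_u\setminus A_u$. Each of them lies in $E^{h,\ell}_t$, and adds at most $f_j(t)<w2^{\ell+1}$ to the cost. ∎

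The second lemma builds inexpensive families of boxes from $x$. For a short date $t$, define
$$G_\ell(t)=\{j\in E^{h(t),\ell}_t\setminus A_t:\ f_j(t)\ge w2^\ell\},\qquad\mu_\ell(t)=\frac1{h(t)}\sum_{j\in G_\ell(t)}x_{j,t}.$$
A task $j\notin A_t$ with $x_{j,t}>0$ satisfies $w\le f_j(t)\le\min\{v,\kappa\}<w2^L$. Inequality (5) for $Y=A_t$ therefore gives
$$\sum_\ell\mu_\ell(t)\ge\frac12.\tag{7}$$

Let $y^\ell_j$ be the maximum of $x_{j,t}$ over the dates with $j\notin A_t$ and $f_j(t)\ge w2^\ell$, or $0$ if there is no such date. Then $y^\ell_j<1/(32L)$. Put $W_\ell=\sum_jy^\ell_j$.

For a fixed task $j$, sort the $v$ numbers $x_{j,C_j(\mathcal V_i)}$ in nonincreasing order. If $y^\ell_j>0$, the first $w2^\ell$ of them are at least $y^\ell_j$. The ranges of indices $(w2^{\ell-1},w2^\ell]$ are disjoint, and each contains at least $w2^{\ell-1}$ integers. Summing over $\ell$ and $j$, and using (4), we get
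$$\sum_\ell w2^\ell\,W_\ell\le2\kappa.\tag{8}$$

**Lemma 7.** *Let $\ell$ be a class and let $\mu\ge1/(8L)$. The short dates $t$ with $\mu_\ell(t)\ge\mu$ can be covered by boxes of class $\ell$ whose heights sum to at most $6W_\ell/\mu$.*

*Proof.* We drop the index $\ell$ and call $y_j$ the weight of task $j$. Each weight is at most $\mu/4$.

Process the dates in question by decreasing height, and those of equal height from earliest to latest. Call a date a *leader* if the boxes already selected do not cover it. Let $t$ be a leader and $h=h(t)$. The set $G(t)$ has weight at least $\mu h$, so it has at least $h$ tasks. We select the following boxes.

- Let $t^+\ge t$ be the last date with $|G(t)\cap E^h_{t^+}|\ge h$. We select $(t,t^+,h,\ell)$.
- The function $g(u)=|E^h_t\setminus A_u|$ is nondecreasing. The dates $u\le t$ with $g(u)\ge h$ form an interval $[s,t]$. We select $(s,t,h,\ell)$.
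- For each power of two $h'<h$, the dates $u\le t$ with $h'\le g(u)<2h'$ form an interval $[s',e]$. If it is nonempty, we select $(s',e,h',\ell)$. This is a box: the set $E^h_t$ is closed and has fewer than $2h'$ tasks outside $A_e$, so it is contained in $E^{h'}_e$.

Their heights sum to less than $3h$. They cover every short date $u\le t$ with $h(u)\le\min\{h,g(u)\}$.

Let $D_t=G(t)\setminus E^h_{t^++1}$, where $E^h_{n+1}=\emptyset$. Fewer than $h$ tasks have been removed from $G(t)$, so $D_t$ has weight at least $3\mu h/4$.

Consider a leader $t'$ processed after $t$, of height $h'\le h$. It does not lie in $[t,t^+]$, which leaves two cases.

- If $t'>t^+$, then $D_{t'}\subseteq E^{h'}_{t'}\subseteq E^h_{t^++1}$, so $D_t\cap D_{t'}=\emptyset$. In particular, leaders of equal height have disjoint sets.
- If $t'<t$, then $h'<h$, and $g(t')<h'$ because $t'$ is uncovered. The intersection $D_t\cap D_{t'}$ is contained in $E^h_t\setminus A_{t'}$, which has fewer than $h'$ tasks.

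For a fixed $h'$, the sets $E^h_t\setminus A_{t'}$ of the second case are nested. All the later leaders of height $h'$ together thus share fewer than $h'$ tasks with $D_t$. Summing over the powers of two $h'<h$, all the later leaders together share fewer than $h$ tasks with $D_t$.

Remove these tasks from $D_t$. The remainder has weight at least $\mu h/2$, and the remainders of different leaders are disjoint. The heights of the leaders therefore sum to at most $2W_\ell/\mu$, which proves the lemma. ∎

The third lemma is the rounding result of [3] for priority line cover. We recall its proof. A *fractional cover* gives nonnegative coefficients to the boxes, so that those covering any short date have total coefficient at least 1.

**Lemma 8 ([3]).** *If a fractional cover of total price $P$ exists, one can find in polynomial time a set of boxes of total price at most $2P$ covering all the short dates.*

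*Proof.* Give each short date a dual variable, initially zero. While some short date is uncovered, choose one of maximum height. Raise its variable until some box covering it has a price equal to the sum of the variables of the dates that it covers, and select this box. At the end, examine the selected boxes in reverse order, and discard each one that is redundant.

Suppose that three remaining boxes cover a chosen date $t$. None was selected before $t$ was chosen, and all have height at least $h(t)$. The interval of one of them is contained in the union of the other two. Each date covered by this box is either covered by those two, or has height greater than $h(t)$. In the latter case, it is covered by a box selected before $t$ was chosen. The box would therefore have been discarded, a contradiction.

So the total price is at most twice the sum of the dual variables. By weak duality, this sum is at most $P$. ∎

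We can now prove the approximation guarantee.

*Proof of Proposition 4.* Let $\Lambda$ be the set of the numbers $1,\frac12,\frac14,\dots$ that are at least $1/(8L)$. Then $|\Lambda|\le4+\log L$. For each class $\ell$ and each $\mu\in\Lambda$, add $8\mu$ to the coefficient of every box given by Lemma 7.

Let $t$ be a short date. By (7), the classes with $\mu_\ell(t)\ge1/(4L)$ satisfy $\sum\min\{1,\mu_\ell(t)\}\ge1/4$. For each of these classes, some $\mu\in\Lambda$ lies between $\frac12\min\{1,\mu_\ell(t)\}$ and $\mu_\ell(t)$. The boxes covering $t$ thus have total coefficient at least 1, and we have a fractional cover. By (8), its price is at most
$$\sum_\ell\sum_{\mu\in\Lambda}8\mu\cdot\frac{6W_\ell}{\mu}\cdot w2^\ell\le96\,|\Lambda|\,\kappa.$$

Lemma 8 gives a cover of price at most $192|\Lambda|\kappa$. Apply Lemma 6 to each of its boxes, and take the union of $A$ with the resulting plans. This union is complete. Its cost exceeds that of $A$ by at most the sum of the individual increases. By (6), its cost is at most
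$$\big(32L+1+768\,(1+\log n)(4+\log L)\big)\,\kappa.$$
Since $L\le1+\log n$ and $\kappa\le\mathrm{OPT}$, Lemma 1 concludes the proof. ∎

Our bounds also apply to a classical scheduling problem.

**Corollary 1.** *Consider $1\,|\,prec,\,p_j=1\,|\,\Sigma U_j$ with agreeable due dates in $\{1,\dots,n\}$. This problem has a polynomial-time $O(\log n)$-approximation. Under Almost-ETH, it has no polynomial-time $(\log n)^{1-\varepsilon}$-approximation for any $\varepsilon\in(0,1)$.*

*Proof.* Treat the due dates as the completion times of a single voter. Lemma 1 and Proposition 4 do not require these times to be distinct, and (3) holds because they are agreeable. This gives the algorithm, with $L=1$.

For the lower bound, take the profiles of Proposition 2, with the relation $\prec$ and the agreeable due dates $d_j=\min_iC_j(\mathcal V_i)$. A task misses its due date exactly when it is late for some voter. Both parts of Lemma 2 therefore hold for this objective, and the same gap follows. ∎

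## 5 Conclusion

Unanimous precedences cost nothing for total tardiness and total deviation [5], but they change the complexity of minimizing the number of late tasks. We showed that this problem is polynomial for two voters and NP-hard from three voters on, which answers the question of Durand and Pascual. Under Almost-ETH, the threshold exponent of $\log n$ in its approximation ratio is exactly 1. This holds for every fixed $v\ge5$, and also when $v$ is part of the input.

Three questions remain. We do not know whether a constant ratio is possible for three or four voters. We also do not know whether the factor $\log\log n$ is needed when the number of voters is unbounded. Finally, it would be interesting to obtain a superconstant lower bound assuming only P ≠ NP.
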